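\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sbpara}[1]{{\smallskip\noindent\textbf{#1}}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Dup}{\mathsf{Distortion}^{+}}
\newcommand{\Dlo}{\mathsf{Distortion}^{-}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\avg}{avg}
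\DeclareMathOperator{\sign}{sign}

\title{The Price of Consensus in Anchored Sequential Deliberation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential deliberation, randomly drawn participants take turns revising a shared draft. Fain et al.\ proved that pairs using Nash bargaining have distortion at most $\frac{1+\sqrt2}{2}$ on median graphs. Tu and Goel proved that this is the exact worst case on the line when the pairs are anchored to the draft with any strength $\lambda<1$. We study groups of any size $k\ge2$ with Euclidean costs in any dimension $d$. We fix no bargaining solution and assume only \emph{consensus}: each revision is individually rational and Pareto efficient for the anchored stances of the group that makes it.

We prove that, for \emph{every} consensus rule and every $\lambda<1$, the worst-case long-run distortion over bounded populations is
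\[
\Theta\bigl(\min\{d,\ k/\log k\}\bigr),
\]
with absolute constants. The rule may be randomized, use the history, and know the population, and $1-\lambda$ may vary among participants by a factor of $\sqrt k$. Thus, when there are many issues, large groups are unboundedly worse than pairs in the worst case, and neither the bargaining rule nor linear anchoring can prevent this.

For a fixed bounded population with a density, we show that the time-averaged distribution of the draft concentrates on the Tukey medians as $k\to\infty$. Their worst-case distortion is exactly $d$. Two further results assume a common $\lambda$. On cubes of unrestricted dimension with $\ell_1$ costs, $k$-person Nash bargaining has worst-case long-run distortion $\Theta(k/\log k)$. In Euclidean space, if each participant also bears an effort cost $0<\gamma\le2/5$ per unit of revision, then every consensus rule has long-run distortion at most $3+2/\gamma$, for all $k$ and $d$.
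\end{abstract}

\section{Introduction}
\label{sec:intro}
The designer of a deliberative process must decide how many people to put in a room. Much of the theory of distortion suggests that more is better. When a random group votes, or minimizes its members' total cost, the resulting decision approaches the social optimum as the group grows~\cite{meir,caragiannis,ggm}. Many deliberating groups do neither. They start from an existing text and change it only if everyone present agrees.

Sequential deliberation, introduced by Fain et al.~\cite{fain}, models this practice for pairs. Two random participants bargain with the current draft as their fallback, and their agreement becomes the next draft. On median graphs the long-run distortion is at most $\frac{1+\sqrt2}{2}<1.208$. Tu and Goel~\cite{tugoel} added anchoring, under which participants move their positions toward the draft before they bargain. They proved that on the line stronger anchoring never raises the stationary social cost, and that it leaves the worst case unchanged.

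Both analyses concern two participants and the Nash solution. Larger groups were left open, partly because multi-party bargaining is hard to model~\cite{fain}. We show that no such model is needed to find the order of the distortion in Euclidean space. Two basic axioms determine it, and it grows with the size of the group. The following example describes the cause.

\begin{example}
\label{ex:ratchet}
A town revises its plan in a series of random meetings. Most residents agree on the main issue, and each neighborhood also has a local project. A small bloc holds an extreme position on the main issue. A large meeting almost always includes a member of the bloc, so a concession to the bloc is almost never withdrawn. Occasionally one neighborhood is unrepresented, and efficiency requires the meeting to cut its project. If a bloc member who slightly likes that project is present, she must be compensated with a small concession. When neighborhoods are absent much more often than the bloc is, the concessions accumulate, and the plan ends up near the bloc's position.
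\end{example}

\subsection{Our model: anchored deliberation in groups}
Process~\ref{proc} extends the process of Tu and Goel~\cite{tugoel}. The group has $k\ge2$ members, their anchoring strengths may differ, and the bargaining step is any consensus rule, as defined below.

\floatname{algorithm}{Process}
\begin{algorithm}[t]
\caption{Anchored deliberation in groups of size $k$}
\label{proc}
\begin{algorithmic}[1]
\Require A population $G$ and an initial draft $O_0$.
\For{$t=1,2,\ldots$}
\State Draw bliss points $U_1,\ldots,U_k$ from $G$, independently of each other and of the past.
\State Member $i$ adopts the stance $\Ut_i=(1-\lambda_i)U_i+\lambda_iO_{t-1}$.
\State A consensus rule selects $O_t$, with $O_{t-1}$ as the fallback.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analytical assumptions}
\label{sec:assumptions}
The decision space is $\Real^d$ with the Euclidean norm $|\cdot|$, except in Section~\ref{sec:cube}. A \emph{population} is a probability distribution $G$ that has bounded support and is not a point mass. We write $\Omega$ for the convex hull of its support. The initial draft $O_0$ is any point of $\Omega$, possibly random.

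\sbpara{Anchoring.}
Fix $\lambda\in[0,1)$ and put $\eps=1-\lambda$. In every round, the strengths satisfy
\begin{equation}
\label{eq:hetero}
\eps/\rho\le 1-\lambda_i\le\eps,\qquad\text{where }1\le\rho\le\sqrt k .
\end{equation}
Within this range they may depend on the history and on the current group. The case $\rho=1$ is the \emph{common} anchoring of~\cite{tugoel}. If also $\lambda=0$, there is no anchoring.

\sbpara{Consensus rules.}
Member $i$ assigns the cost $|y-\Ut_i|$ to an outcome $y$. A \emph{consensus rule} always selects an outcome with two properties.
\begin{itemize}
\item \emph{Individual rationality:} no member has a higher cost at $O_t$ than at $O_{t-1}$.
\item \emph{Pareto efficiency:} no outcome lowers some member's cost, relative to $O_t$, without raising another's.
\end{itemize}
Apart from measurability, we assume nothing else. The rule may be randomized and may use $G$, the history, and the true bliss points of the current group. Examples are an efficient maximizer of the Nash product, a maximizer of the total gain subject to individual rationality, and the smallest efficient revision.

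\sbpara{Social cost and distortion.}
Let $\SC(y)=\Exp_{U\sim G}|y-U|$, let $o$ minimize $\SC$, and let $\OPT=\SC(o)$. A general rule need not define a Markov chain, so we measure long-run distortion by
\[
\Dup=\limsup_{t\to\infty}\frac{\Exp[\SC(O_t)]}{\OPT},
\qquad
\Dlo=\liminf_{t\to\infty}\frac{\Exp[\SC(O_t)]}{\OPT}.
\]
For a Markov process started from a stationary distribution on $\Omega$, both equal the stationary distortion of~\cite{fain,tugoel}.

\subsection{Our results}
\label{sec:results}

\sbpara{The price of consensus.}
Our main result is that, under the assumptions above, every consensus rule has worst-case long-run distortion
\[
\Theta\bigl(\min\{d,\ k/\log k\}\bigr)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The constants do not depend on $k$, $d$, $\lambda$, $\rho$, or the rule. For each $k$ and $d$, one finitely supported population gives the lower bound for all rules and all initial drafts. When $d\ge k/\ln k$, that bound holds after $k^{O(1)}/(1-\lambda)$ rounds.

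The loss comes from the two axioms together. Drawing $O_0$ from $G$ and never changing it is individually rational and has distortion at most $2$. Under common anchoring, adopting the first member's stance is efficient and also has long-run distortion at most $2$.

Both proofs start from one observation: after rescaling by $\eps$, a revision moves weakly closer to \emph{every} point in the convex hull of the group's bliss points. For the upper bound, we apply this to a point near the optimum that the hull rarely misses. For the lower bound, we apply it to the bloc of Example~\ref{ex:ratchet}. The difficulty there is that a rule may try to give the bloc exactly zero gain in every round. The bloc members who slightly like a project make that impossible.

\sbpara{Concentration around the Tukey medians.}
Tu and Goel showed that, on the line, the draft concentrates at a deliberative fixed point as $\lambda\to1$. We identify the limit as $k\to\infty$. For a fixed population with a density, the expected long-run fraction of rounds spent away from the Tukey medians is exponentially small in $k$ (Theorem~\ref{thm:tukey}). This limit set is the same for all consensus rules and anchoring strengths. A Tukey median has distortion at most $d$, and this is tight. It is optimal if the population is centrally symmetric (Lemma~\ref{lem:tukeycost}).

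\sbpara{Nash bargaining on the cube.}
The cube $[0,1]^d$ with $\ell_1$ costs is the continuous version of a basic median graph, and pairs achieve $\frac{1+\sqrt2}{2}$ on it in every dimension. Under common anchoring, we show that $k$-person Nash bargaining has worst-case long-run distortion $\Theta(k/\log k)$ when the dimension is unrestricted. A dimension polynomial in $k$ suffices (Theorem~\ref{thm:cube}). Here the upper bound covers all consensus rules, while the lower bound is specific to Nash bargaining.

\sbpara{Effortful revisions.}
One motivation for anchoring in~\cite{tugoel} is that changing a draft takes effort. Linear anchoring shortens revisions, but it does not stop a group from making a revision whose benefit is tiny compared with its length. Suppose that each member also pays $\gamma$ per unit length of the revision, where $0<\gamma\le2/5$. With Euclidean distances and common anchoring, every rule that is individually rational and efficient for these costs has long-run distortion at most $3+2/\gamma$, for all $k$ and $d$ (Theorem~\ref{thm:effort}). So whether a bias toward the status quo protects large groups depends on the form of the bias.

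\subsection{Further related work}

\sbpara{Sequential deliberation.}
Fain et al.~\cite{fain} also prove a tight bound of $3$ for pairs in general metric spaces. They note that a negotiation among the entire population is deadlocked on the line. Dharan et al.~\cite{dharan} simulate pairs that deviate from the Nash solution. Goel and Lee~\cite{goellee} analyze a different protocol, in which triads decide by majority. We know of no earlier distortion bound for sequential deliberation by consensus in groups of general size.

\sbpara{Group size and distortion.}
Goel, Goyal, and Munagala~\cite{ggm} obtain distortion $1+\Theta(1/k)$ when groups of size $k$ compare two alternatives by total cost and the comparisons are aggregated. Meir et al.~\cite{meir} study majority votes of random committees on binary issues, and Caragiannis et al.~\cite{caragiannis} study random panels that minimize their own cost. No member has a veto in these models. Consensus voting on the admission of new members to a group is studied in~\cite{alon,suzuki}.

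\sbpara{Dynamics in spatial voting.}
McKelvey~\cite{mckelvey} showed that, without a Condorcet winner, an agenda setter can steer majority votes to any outcome. Our lower bound has no agenda setter, and it holds even when the rule is chosen to serve society. Kramer~\cite{kramer} showed that competition between vote-maximizing parties approaches the minmax set, which in our setting is the set of Tukey medians. Theorem~\ref{thm:tukey} reaches the same set by a different process. The idea that a small resistance to change stabilizes spatial voting appears, for example, in Tovey~\cite{tovey}.

\sbpara{Geometric tools.}
Moving closer to all points of a convex set is known as Fej\'er monotonicity~\cite{bauschke}. Hayakawa et al.~\cite{hlo} bound the probability that a random convex hull misses a point in terms of its Tukey depth. For the $O(d)$ upper bound we need a different estimate, Lemma~\ref{lem:capture}, which we use only as a tool. Its proof combines Forster's radial isotropic position~\cite{forster} with Talagrand's sampling argument for subspaces of $L_1$~\cite{talagrand}; see also~\cite{cohenpeng}.

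\subsection{Notation}
When we analyze round $t$, we condition on the past, write $x=O_{t-1}$, and denote conditional expectation by $\Exp_x$. We put $H=\conv\{U_1,\ldots,U_k\}$ and $z_+=\max\{z,0\}$. We repeatedly use the following fact: for $0<s\le1$,
\begin{equation}
\label{eq:recursion}
a_t\le a_{t-1}-s(a_{t-1}-b)\ \text{ for all }t\ge1
\quad\Longrightarrow\quad
a_t\le b+(1-s)^t(a_0-b).
\end{equation}
Lemmas~\ref{lem:capture} and~\ref{lem:tukeycost} are proved in the appendix.

\section{Drift analysis}
\label{sec:upper}
This section proves the upper half of the main result.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $k\ge2$, $d\ge1$, and $0\le\lambda<1$, and let the anchoring strengths satisfy~\eqref{eq:hetero}. For every population in $\Real^d$, every consensus rule, and every initial draft in $\Omega$,
\[
\Dup\le C\min\{d,\ k/\ln k\}.
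\]
\end{theorem}

We first separate anchoring from bargaining. The next lemma extends the observation in~\cite{tugoel} that an anchored step is a convex combination of the draft and an unanchored step.

\begin{lemma}
\label{lem:step}
Under any consensus rule, $O_t=(1-\eps)x+\eps N$ for a point $N$ such that
\begin{enumerate}
\item[(i)] $N=(1-\theta)x+\theta W$ for some $W\in H$ and $\theta\in[1/\rho,1]$;
\item[(ii)] $|N-z|\le|x-z|$ for every $z\in H$.
\end{enumerate}
In particular, $N$ and $O_t$ lie in $\Omega$ in every round.
\end{lemma}

\begin{proof}
Put $\eps_i=1-\lambda_i$, $h=O_t-x$, and $N=x+h/\eps$. An efficient outcome lies in the convex hull of the stances, since otherwise its projection onto that hull would be strictly closer to each stance. Hence $h=\sum_ia_i\eps_i(U_i-x)$ for some convex weights $a_i$. Property~(i) holds with $\theta=\sum_ia_i\eps_i/\eps$ and $W=\sum_ia_i\eps_iU_i/(\eps\theta)$.

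Squaring the individual rationality constraint gives $|h|^2\le2\eps_i\ip{h}{U_i-x}$. The inner product is therefore nonnegative, and we may replace $\eps_i$ by $\eps$. Thus
\[
|N-x|^2\le2\ip{N-x}{z-x}
\]
for $z=U_1,\ldots,U_k$. This inequality is affine in $z$, so it holds on $H$, and it is equivalent to~(ii). The last assertion follows from~(i) by induction on $t$.
\end{proof}

Consequently, the draft can move away from a point $y$ only when $H$ misses $y$. The next lemma weighs these rounds against those in which the whole group is near $y$.

\begin{lemma}
\label{lem:drift}
Let $y\in\Real^d$, $r\ge0$, and $0<\beta<1$ satisfy $\Pr_{U\sim G}(|U-y|>r)\le\beta$. Then
\[
\limsup_{t\to\infty}\Exp|O_t-y|\le r+\frac{2\rho\,\Exp[\dist(y,H)]}{(1-\beta)^k}.
\]
\end{lemma}

\begin{proof}
Write $D=|x-y|$ and $\Delta=\dist(y,H)$. Applying Lemma~\ref{lem:step}(ii) to the point of $H$ nearest to $y$ gives $|N-y|\le D+2\Delta$. Let $A$ be the event that all $k$ bliss points are within distance $r$ of $y$. On $A$, Lemma~\ref{lem:step}(i) gives $|N-y|\le D-\theta(D-r)$. In all cases, therefore,
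\[
|N-y|\le D+2\Delta-\ind_A\,(D-r)_+/\rho .
\]
We have $\Pr(A)\ge(1-\beta)^k$ and $|O_t-y|\le(1-\eps)D+\eps|N-y|$. Hence
\[
\Exp_x|O_t-y|\le D+2\eps\,\Exp[\Delta]-\frac{\eps(1-\beta)^k}{\rho}(D-r).
\]
Take expectations and apply~\eqref{eq:recursion}.
\end{proof}

For the bound in terms of $d$, we choose $y$ by the following lemma.

\begin{lemma}
\label{lem:capture}
Let $\mu$ be a probability distribution on $\Real^d$ with bounded support, and let $n=d+1$. The convex hull of its support contains a point $y$ such that, for every $\ell\ge0$ and independent $X_1,\ldots,X_\ell\sim\mu$,
\[
\Pr\bigl(y\notin\conv\{X_1,\ldots,X_\ell\}\bigr)\le2n\,e^{-\ell/(130n)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use $\SC(O_t)\le\SC(y)+|O_t-y|$ and Lemma~\ref{lem:drift} with two choices of $y$. In both, $r=\SC(y)/\beta$, which is admissible by Markov's inequality.

First take $y=o$ and $\beta=\frac{\ln k}{4k}\le\frac1{10}$. Then $(1-\beta)^{-k}\le e^{k\beta/(1-\beta)}\le k^{1/3}$ and $\Exp[\dist(o,H)]\le\Exp|U_1-o|=\OPT$. Therefore
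\begin{equation}
\label{eq:upperk}
\Dup\le1+\frac{4k}{\ln k}+2k^{5/6}=O(k/\ln k).
\end{equation}

Next let $n=d+1$, and let $B$ be the closed ball of radius $2\,\OPT$ around $o$, so that $G(B)\ge1/2$. Take the point $y$ that Lemma~\ref{lem:capture} gives for $G$ conditioned on $B$. Then $y\in B$, so $\SC(y)\le3\,\OPT$. Let $L$ be the number of points among $U_2,\ldots,U_k$ that lie in $B$. Conditioning on which points these are, we get
\begin{align*}
\Pr\bigl(y\notin\conv\{U_2,\ldots,U_k\}\bigr)
&\le2n\,\Exp\bigl[e^{-L/(130n)}\bigr]\\
&\le2n\Bigl(\frac{1+e^{-1/(130n)}}2\Bigr)^{k-1}
\le2n\,e^{-k/(600n)} .
\end{align*}
The last step uses $1-e^{-1/(130n)}\ge\frac1{131n}$ and $k-1\ge k/2$. Outside this event, $\dist(y,H)=0$. On it, $\dist(y,H)\le|U_1-y|$, and $U_1$ is independent of the event. Hence
\[
\Exp[\dist(y,H)]\le6n\,e^{-k/(600n)}\,\OPT .
\]
With $\beta=\frac1{2400n}$ we have $(1-\beta)^{-k}\le e^{k/(1200n)}$, and so
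\[
\Dup\le3+7200n+12n\sqrt k\,e^{-k/(1200n)} .
\]
If $k/\ln k\ge600n$, the right side is at most $3+7212n=O(d)$. Otherwise~\eqref{eq:upperk} is already $O(d)$.
\end{proof}

\section{Distortion lower bound}
\label{sec:lower}
We now show that no consensus rule improves on Theorem~\ref{thm:upper} by more than a constant factor.

\begin{theorem}
\label{thm:lower}
For every $k\ge2$ and $d\ge1$, there is a finitely supported population in $\Real^d$ with the following property. For every $0\le\lambda<1$, all anchoring strengths satisfying~\eqref{eq:hetero}, every consensus rule, and every initial draft in $\Omega$,
\[
\Dlo\ge\tfrac1{200}\min\{d,\ k/\ln k\}.
\]
If $d\ge k/\ln k$, the same bound holds for $\Exp[\SC(O_t)]/\OPT$ at every $t\ge k^{C}/(1-\lambda)$, where $C$ is an absolute constant.
\end{theorem}

\sbpara{The population.}
Let
\[
n=\min\Bigl\{d-1,\ \Bigl\lfloor\frac{k}{8\ln k}\Bigr\rfloor-3\Bigr\}.
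\]
If $n<2$, then $\min\{d,k/\ln k\}\le40$, and the theorem holds because distortion is at least $1$. Assume $n\ge2$, in which case $n\ge\frac1{24}\min\{d,k/\ln k\}$. Fix orthonormal vectors $e_0,\ldots,e_n$, and set
\[
p=\frac1{n+3},\qquad R=\sqrt{n^2-1},\qquad\eta=\frac1{16n}.
\]
The population has the following bliss points, where $j=1,\ldots,n$.
\begin{center}
\begin{tabular}{lll}
Role in Example~\ref{ex:ratchet} & Bliss point & Mass\\ \hline
neighborhood $j$ & $A_j=Re_0+e_j$ & $p$\\
the bloc & $F=0$ & $2p$\\
bloc members who like project $j$ & $S_j=\eta e_j$ & $p/n$
\end{tabular}
\end{center}
The point $Re_0$ is at distance $1$ from each $A_j$ and at distance at most $n$ from the other bliss points. Moreover, $|A_j|=n$. Thus
\begin{equation}
\label{eq:lowercost}
\OPT\le np+3pn=4np,
\qquad
\SC(y)\ge np\,(n-|y|)\quad\text{for all }y .
\end{equation}
We track $\psi(y)=|y|^2/n^2$, the normalized squared distance to the bloc. It lies in $[0,1]$ on $\Omega$.

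\begin{lemma}
\label{lem:ratchet}
Let $\kappa=\dfrac{p^2(1-p)^k}{4\sqrt k\,n^5}$. For every consensus rule and every $x\in\Omega$,
\[
\Exp_x[\psi(O_t)]\le\psi(x)-\eps\kappa\bigl(\psi(x)-\tfrac18\bigr).
\]
\end{lemma}

\begin{proof}
Write $y_j=\ip{y}{e_j}$ for any point $y$. We first show that a draft far from the bloc gives weight to some project. Write $x=\sum_ja_jA_j+\sum_jb_jS_j$, with nonnegative coefficients whose sum is at most $1$. Let $s=\sum_{j\ge1}x_j=\sum_j(a_j+\eta b_j)\le1$. The triangle inequality gives $|x|\le ns$, so $\psi(x)\le s^2\le s$. We can therefore fix an index $j\ge1$, depending only on $x$, with
\[
x_j\ge\psi(x)/n .
\]

Take $N$, $W$, and $\theta$ from Lemma~\ref{lem:step}, and put $\Gamma=|x|^2-|N|^2$. By convexity,
\[
\psi(O_t)\le\psi(x)-\eps\Gamma/n^2 .
\]
We bound $\Gamma$ according to the composition of the group.

\emph{The bloc is absent.} The point $F$ is not drawn with probability $(1-2p)^k$. In this case we use only $\Gamma\ge-n^2$, which holds because $N\in\Omega$.

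\emph{The bloc is present.} If $F$ is drawn, Lemma~\ref{lem:step}(ii) with $z=F$ gives $\Gamma\ge0$.

\emph{A concession is forced.} Suppose that $F$ and $S_j$ are drawn and $A_j$ is not. This happens with probability at least
\[
2p\cdot\frac pn\cdot(1-p)^{k-2}\ge\frac{2p^2(1-p)^k}{n}.
\]
Every bliss point in the group then has $j$th coordinate at most $\eta$, so $W_j\le\eta$. Expanding $|N-S_j|^2\le|x-S_j|^2$ yields
\[
\Gamma\ge2\eta\,(x_j-N_j)=2\eta\theta\,(x_j-W_j)\ge2\eta\theta\,\bigl(\psi(x)/n-\eta\bigr).
\]
Since also $\Gamma\ge0$ and $\theta\ge1/\sqrt k$, we obtain
\[
\Gamma\ge\frac{(\psi(x)-\frac1{16})_+}{8n^2\sqrt k}.
\]

Combining the three cases gives
\[
\Exp_x[\psi(O_t)]\le\psi(x)-\eps\kappa\bigl(\psi(x)-\tfrac1{16}\bigr)+\eps(1-2p)^k .
\]
Finally, $1-2p\le(1-p)^2$ and $n+3\le k/(8\ln k)$ imply
\[
\frac{(1-2p)^k}{\kappa}\le4\sqrt k\,(n+3)^7e^{-k/(n+3)}\le\frac{4\,k^{15/2}\,k^{-8}}{(8\ln k)^7}\le\frac1{16}.
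\]
Substituting this bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:ratchet} and~\eqref{eq:recursion},
\[
\Exp[\psi(O_t)]\le\tfrac18+e^{-\eps\kappa t}\le\tfrac14
\qquad\text{for all }t\ge\frac3{\eps\kappa}.
\]
For such $t$, Jensen's inequality gives $\Exp|O_t|\le n/2$. By~\eqref{eq:lowercost},
\[
\frac{\Exp[\SC(O_t)]}{\OPT}\ge\frac{np\cdot n/2}{4np}=\frac n8\ge\frac1{192}\min\{d,\ k/\ln k\}.
\]
If $d\ge k/\ln k$, then $n+3\ge k/(16\ln k)$. In that case $(1-p)^k\ge e^{-2pk}\ge k^{-32}$, so $3/\kappa$ is at most a fixed power of $k$.
\end{proof}

The factor $\eps$ multiplies both the concessions and their withdrawals. This is why linear anchoring delays the loss but does not prevent it.

\section{The outcome distribution}
\label{sec:tukey}
We next fix the population and ask where large groups take the draft. The \emph{Tukey depth}~\cite{tukey} of a point is
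\[
\depth(y)=\min_{|a|=1}\Pr_{U\sim G}\bigl(\ip{a}{U-y}\ge0\bigr).
\]
In this section $G$ has a density. The mass of a halfspace is then continuous in its parameters, so depth is continuous. Let $\alpha$ be the maximum depth, and let $\mathcal M\subseteq\Omega$ be the compact set of maximizers, the \emph{Tukey medians}. Rado's centerpoint theorem~\cite{rado} states that $\alpha\ge1/(d+1)$.

\begin{theorem}
\label{thm:tukey}
Let $G$ be a population with a density, and let $\zeta>0$. There are $c>0$ and $k_0$, depending only on $G$ and $\zeta$, such that the following holds for all $k\ge k_0$. For every $0\le\lambda<1$, all anchoring strengths satisfying~\eqref{eq:hetero}, every consensus rule, and every initial draft in $\Omega$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Pr\bigl(\dist(O_t,\mathcal M)\ge\zeta\bigr)\le e^{-ck}.
\]
\end{theorem}

The next lemma describes the quality of the limit.

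\begin{lemma}
\label{lem:tukeycost}
For a population with a density in $\Real^d$, every Tukey median has social cost at most $d\cdot\OPT$. If the population is centrally symmetric, every Tukey median is optimal. For every $d'<d$, there is a population with a density in $\Real^d$ whose Tukey medians all have social cost at least $d'\cdot\OPT$.
\end{lemma}

Social cost is $1$-Lipschitz and bounded on $\Omega$. So for each population with a density, the long-run time-averaged distortion is at most $d+o(1)$ as $k\to\infty$, and no consensus rule can guarantee a constant smaller than $d$. For such populations on the line, and for centrally symmetric ones, it tends to $1$.

The proof of Theorem~\ref{thm:tukey} uses a bound of Hayakawa et al.~\cite[Proposition~10, iterated]{hlo}. If $G$ has a density and $k\ge d$, then every point $z$ satisfies
\begin{equation}
\label{eq:hlo}
\Pr(z\notin H)\le\binom kd\bigl(1-\depth(z)\bigr)^{k-d}.
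\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tukey}]
Call $x\in\Omega$ \emph{remote} if $\dist(x,\mathcal M)\ge\zeta$. By compactness, there is $0<\delta\le\alpha$ such that every remote point has depth at most $\alpha-\delta$. Fix $y\in\mathcal M$ and an orthonormal basis $e_1,\ldots,e_d$. Choose $\eta>0$ so small that every slab of width $\eta$ has mass at most $\delta/3$, and that the $2d$ points $y\pm\sqrt d\,\eta e_j$ have depth at least $\alpha-\delta/3$.

The convex hull of these $2d$ points contains the ball $B$ of radius $\eta$ around $y$. By~\eqref{eq:hlo},
\[
\Pr(B\not\subseteq H)\le b_k\coloneqq2d\,k^d\,(1-\alpha+\delta/3)^{k-d}.
\]
If $x$ is remote, some unit vector $a$ satisfies $\Pr(\ip a{U-x}\le-\eta)\ge1-\alpha+2\delta/3$. Hence
\[
\Pr\bigl(\dist(x,H)\ge\eta\bigr)\ge a_k\coloneqq(1-\alpha+2\delta/3)^k .
\]
The ratio $b_k/a_k$ decays exponentially in $k$. We take $k$ large enough that $b_k<a_k$.

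Let $\Gamma=|x-y|^2-|N-y|^2$, and let $\Lambda$ be the diameter of $\Omega$. We always have $\Gamma\ge-\Lambda^2$. If $B\subseteq H$, then Lemma~\ref{lem:step}(ii) with $z=y+\eta v$ gives $\Gamma\ge2\eta\ip v{x-N}$ for every unit vector $v$. Together with Lemma~\ref{lem:step}(i), this gives
\[
\Gamma\ge2\eta\,|x-N|\ge2\eta\,\dist(x,H)/\sqrt k .
\]
By convexity, $|O_t-y|^2\le|x-y|^2-\eps\Gamma$. Therefore
\[
\Exp_x|O_t-y|^2\le|x-y|^2-\eps\,\frac{2\eta^2(a_k-b_k)}{\sqrt k}\,\ind_{x\text{ is remote}}+\eps\Lambda^2b_k .
\]
Take expectations, sum over $T$ rounds, and divide by $\eps T$. The squared distances telescope and are bounded. So the limit superior in the theorem is at most
\[
\frac{\sqrt k\,\Lambda^2\,b_k}{2\eta^2(a_k-b_k)},
\]
which is at most $e^{-ck}$ for a suitable $c>0$ and all large $k$.
\end{proof}

\section{Nash bargaining on the cube}
\label{sec:cube}
In this section the decision space is $[0,1]^d$, anchoring is common, and all costs use the $\ell_1$ distance. We normalize it as $\|y\|=\avg(|y|)$, where $\avg$ denotes the average over coordinates. A \emph{Nash rule} is a consensus rule that maximizes the product of the $k$ gains $\|x-\Ut_i\|-\|O_t-\Ut_i\|$ among individually rational outcomes.

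For pairs, the coordinatewise median of $x$, $\Ut_1$, and $\Ut_2$ is a Nash rule. The bound of Tu and Goel~\cite{tugoel} applies to each coordinate, so this rule has stationary distortion at most $\frac{1+\sqrt2}2$ in every dimension. Large groups lose this guarantee under every way of breaking ties.

\begin{theorem}
\label{thm:cube}
Let anchoring be common, with $0\le\lambda<1$. On the $\ell_1$ cube of any dimension, every consensus rule satisfies $\Dup=O(k/\ln k)$ for every population. For all sufficiently large $k$, there is a population on the vertices of a cube of dimension $k^{O(1)}$ for which every Nash rule satisfies $\Dlo\ge k/(15\ln k)$. The constants and the population do not depend on $\lambda$ or on the initial draft.
\end{theorem}

All stances lie in the box $\lambda x+\eps[0,1]^d$. Clipping an outside point to this box lowers every member's cost. So an efficient outcome has the form $O_t=\lambda x+\eps N$ with $N\in[0,1]^d$, and member $i$ gains $\eps(\|x-U_i\|-\|N-U_i\|)$. Thus $N$ is individually rational and efficient for the unanchored bliss points. Under a Nash rule, it also maximizes their Nash product.

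\sbpara{The population.}
We arrange issues on a ladder of slowly increasing popularity. Let $m$ be the power of two with $k\le m<2k$. Set $g=1/(16m^5)$ and $n=16m/g^2$, and let $\mathbb F$ be the field with $n$ elements. For $c=1,\ldots,m^3$, define
\[
\beta_c=\max\Bigl\{\frac1m,\ \frac12-\frac{m^3-c}{4m^2}\Bigr\},
\]
and choose a set $B_c\subseteq\mathbb F$ of size $\beta_cn$. The coordinates of the cube are the triples $(c,u,v)$ with $u,v\in\mathbb F$. We call $c$ the \emph{class} of the coordinate. For each $i\in\mathbb F$, define a vertex $T_i$ by
\[
T_i(c,u,v)=\ind_{u+vi\in B_c}.
\]
At a uniformly random coordinate of class $c$, the values $T_i$ are pairwise independent with mean $\beta_c$. At most $2m^2$ classes have $\beta_c>1/m$, so $\|T_i\|\le2/m$.

The population has mass $q=7(\ln m)/k$ at the all-ones vertex $F$. The remaining mass is spread equally over the $T_i$. Write $\psi(y)=\|y-F\|=1-\avg(y)$.

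\begin{lemma}
\label{lem:ladder}
Let $k$ be sufficiently large and $\psi(x)\ge1/2$. Under every Nash rule, $\psi(N)\le\psi(x)-g\,\psi(x)/m$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $a_c$ be the average of $x$ on class $c$. Let $\beta$ be the vector that equals $\beta_c$ on class $c$, and put $\xi_i=\avg((T_i-\beta)x)$, with products taken coordinatewise. The vectors $T_i-\beta$ are orthogonal and have mean square at most $1/4$. Bessel's inequality gives $\sum_i\xi_i^2\le1/4$, so at most $4/g^2$ indices have $|\xi_i|>g/4$.

Let $J$ be the set of indices $i$ for which $T_i$ is drawn. With probability at least
\[
1-\frac{4k}{g^2n}-(1-q)^k\ge1-\frac14-m^{-7}\ge\frac12,
\]
the group contains $F$ and every $i\in J$ has $|\xi_i|\le g/4$. Assume that this happens.

We construct an outcome that all members strictly prefer to $x$. Since $\avg(x)\le1/2$, there is a largest class $c$ with $a_c\le1/2$. Define $z$ on class $c$ by
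\[
z=a_c+\frac14+\frac1{4m}\sum_{i\in J}(T_i-\beta_c).
\]
On class $c+1$, if it exists, let $z=a_{c+1}-\frac14$. On every other class $c'$, let $z=a_{c'}$. Then $z$ lies in the cube and $\avg(z)\ge\avg(x)$.

For $y$ in the cube, $\|y-T_i\|=\|T_i\|-\avg((2T_i-1)y)$. Put $\beta_{m^3+1}=1/2$. For $i\in J$, pairwise independence gives
\[
\|x-T_i\|-\|z-T_i\|
=\frac1{4m^3}\Bigl(\frac{2\beta_c(1-\beta_c)}m-2(\beta_{c+1}-\beta_c)\Bigr)-2\xi_i .
\]
We have $\beta_c(1-\beta_c)\ge\frac1{2m}$ and $\beta_{c+1}-\beta_c\le\frac1{4m^2}$. So this gain is at least $\frac1{8m^5}-\frac g2=\frac{3g}2$. Now let $z'=(1-g)z+gF$. Each $T_i$ in the group gains at least $g/2$ from $z'$, and $F$ gains at least $g\,\psi(x)$.

Let $f_1,\ldots,f_k$ be the members' gains, which are affine functions on the cube. They are all positive at $z'$, and hence at the Nash maximizer $N$. The derivative of $\sum_j\ln f_j$ at $N$ in the direction $z'-N$ is nonpositive. This is the usual proportional fairness condition
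\[
\sum_{j=1}^k\frac{f_j(z')}{f_j(N)}\le k .
\]
It implies $f_j(N)\ge f_j(z')/k$ for every $j$. For a member at $F$, this gives $\psi(x)-\psi(N)\ge g\,\psi(x)/k\ge g\,\psi(x)/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
For the lower bound, individual rationality gives $\psi(N)\le\psi(x)$ whenever $F$ is drawn. The probability that $F$ is not drawn is at most $m^{-7}$. Since $\psi$ is affine with values in $[0,1]$, Lemma~\ref{lem:ladder} gives, for every $x$,
\[
\Exp_x[\psi(O_t)]\le\psi(x)-\frac{\eps}{32m^6}\bigl(\psi(x)-\tfrac12\bigr)+\eps m^{-7}.
\]
By~\eqref{eq:recursion}, $\limsup_t\Exp[\psi(O_t)]\le\frac12+\frac{32}m$. Moreover,
\[
\SC(y)\ge(1-q)\bigl(1-\psi(y)-2/m\bigr),\qquad \OPT\le\SC(0)\le q+2/m .
\]
Therefore $\Dlo\ge(1-o(1))\,k/(14\ln k)$.

For the upper bound, consider any population and any consensus rule. Put $D=\|x-o\|$ and $r_i=\|U_i-o\|$. Individual rationality gives $\|N-o\|\le D+2r_1$. By efficiency, some member has $\|N-U_i\|\le r_i$, so $\|N-o\|\le2\max_ir_i$. Thus, for every $r\ge0$,
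\[
\|N-o\|\le D+2r_1-\ind_{\max_ir_i\le r}\,(D-2r)_+ .
\]
Take $r=4k\,\OPT/\ln k$. As in the derivation of~\eqref{eq:upperk}, $\Pr(\max_ir_i\le r)\ge k^{-1/3}$. Hence
\[
\Exp_x\|O_t-o\|\le D+2\eps\,\OPT-\eps k^{-1/3}(D-2r),
\]
and~\eqref{eq:recursion} gives $\Dup\le1+8k/\ln k+2k^{1/3}$.
\end{proof}

\section{Effortful revisions}
\label{sec:effort}
We return to Euclidean space. Suppose that member $i$ assigns to an outcome $y$ the cost
\begin{equation}
\label{eq:effort}
|y-\Ut_i|+\gamma\,|y-O_{t-1}|,
\end{equation}
where the second term is the effort of revising the draft. Social cost is defined as before. Individually rational and efficient outcomes for~\eqref{eq:effort} exist: one can minimize the total cost over the compact set of individually rational outcomes.

\begin{theorem}
\label{thm:effort}
Let $0<\gamma\le2/5$, and let anchoring be common, with $0\le\lambda<1$. Suppose that every revision is individually rational and Pareto efficient for the costs~\eqref{eq:effort}. Then, for all $k$ and $d$, every population in $\Real^d$, and every initial draft in $\Omega$,
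\[
\Dup\le3+\frac2\gamma .
\]
If $O_0\sim G$, the same bound holds for $\Exp[\SC(O_t)]/\OPT$ in every round.
\end{theorem}

Define $N$ by $O_t=(1-\eps)x+\eps N$. Both terms of~\eqref{eq:effort} scale by $\eps$, so $N$ is individually rational and efficient for the costs $|y-U_i|+\gamma|y-x|$. The next lemma shows that one member near the optimum can now prevent a distant draft from moving farther away.

\begin{lemma}
\label{lem:effort}
Let $Y_i=(1+1/\gamma)\,|U_i-o|$. Then
\[
|N-o|\le\max_iY_i
\qquad\text{and}\qquad
|N-o|\le\max\bigl\{|x-o|,\ \min_iY_i\bigr\}.
\]
\end{lemma}

\begin{proof}
By efficiency, some member $i$ weakly prefers $N$ to $o$. For this member,
\[
|N-U_i|\le|o-U_i|+\gamma\bigl(|o-x|-|N-x|\bigr)\le|U_i-o|+\gamma|N-o|.
\]
Hence $|N-o|\le\frac2{1-\gamma}|U_i-o|$. This is at most $Y_i$ because $\gamma\le2/5$.

For the second inequality, suppose that $|N-o|>|x-o|$, and fix any member $i$. Individual rationality gives $|x-U_i|\ge|N-U_i|+\gamma|N-x|$. Therefore
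\begin{align*}
0>|x-o|^2-|N-o|^2&=|x-U_i|^2-|N-U_i|^2-2\ip{N-x}{U_i-o}\\
&\ge2|N-x|\bigl(\gamma|N-U_i|-|U_i-o|\bigr).
\end{align*}
It follows that $|N-U_i|<|U_i-o|/\gamma$, and so $|N-o|\le Y_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:effort}]
Let $Q(s)=\Pr(Y_1>s)$, and let $\tau$ be a median of $Y_1$. Thus $Q(s)\ge1/2$ for $s<\tau$, and $Q(s)\le1/2$ for $s\ge\tau$. Put $I=\int_\tau^\infty Q(s)\,ds$, and consider the convex function $\phi(y)=(|y-o|-\tau)_+$. By Lemma~\ref{lem:effort},
\[
\phi(N)\le\ind_{\max_iY_i>\tau}\,\phi(x)+\bigl(\min_iY_i-\tau\bigr)_+ .
\]
We have $\Pr(\max_iY_i\le\tau)\ge2^{-k}$. The last term has expectation $\int_\tau^\infty Q(s)^k\,ds\le2^{1-k}I$. Convexity of $\phi$ now gives
\[
\Exp_x[\phi(O_t)]\le\phi(x)-\eps2^{-k}\bigl(\phi(x)-2I\bigr).
\]
By~\eqref{eq:recursion}, $\limsup_t\Exp|O_t-o|\le\tau+2I$. Since $\tau\le2\int_0^\tau Q(s)\,ds$,
\[
\tau+2I\le2\,\Exp[Y_1]=(2+2/\gamma)\,\OPT .
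\]
The first claim follows from $\SC(O_t)\le\OPT+|O_t-o|$. If $O_0\sim G$, then $\Exp[\phi(O_0)]\le I$, so~\eqref{eq:recursion} gives $\Exp[\phi(O_t)]\le2I$ for every $t$. This proves the second claim.
\end{proof}

\section{Conclusion}
In Euclidean space, individual rationality and Pareto efficiency determine the worst-case long-run distortion of anchored sequential deliberation up to a constant factor. That distortion is bounded if either the group size or the number of issues is bounded, and it diverges when both grow. Linear anchoring does not change its order, whereas a fixed effort cost for revisions keeps it bounded.

Three questions remain. First, our constants are large, so the results do not rank small group sizes. It would be useful to know whether pairs are exactly optimal. Second, on the $\ell_1$ cube our lower bound covers only Nash rules, and some other consensus rule might have bounded distortion there. Third, a group might be allowed to overrule a fraction of its members, and the dependence of distortion on that fraction is open.

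\appendix

\section{Omitted proof from Section~\ref{sec:upper}}
We use the symmetrization and contraction inequalities~\cite[Lemma~6.3 and Theorem~4.12]{lt} in the following combined form. Let $V,V_1,\ldots,V_\ell$ be i.i.d.\ bounded random vectors in $\Real^n$, let $\sigma_1,\ldots,\sigma_\ell$ be independent uniform signs, and let $\mathcal E\subseteq\Real^n$ be bounded. Put
\[
Z=\sup_{w\in\mathcal E}\Bigl|\Exp\bigl[\ip wV_+\bigr]-\frac1\ell\sum_{i=1}^\ell\ip w{V_i}_+\Bigr|,
\qquad
S=\frac1\ell\sum_{i=1}^\ell\sigma_iV_i .
\]
Since $z\mapsto z_+$ is $1$-Lipschitz and vanishes at $0$, every $s>0$ satisfies
\begin{equation}
\label{eq:contraction}
\Exp\bigl[e^{sZ}\bigr]\le\Exp\Bigl[\exp\Bigl(4s\sup_{w\in\mathcal E}|\ip wS|\Bigr)\Bigr].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
The case $\ell=0$ is trivial, so let $\ell\ge1$. Assume first that $\mu$ has a bounded density.

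\sbpara{Choice of the point.}
Let $X\sim\mu$ and $\widehat X=(X,1)\in\Real^n$. There is a constant $C_\mu$ such that $\Exp\ln|\ip a{\widehat X}|\ge-C_\mu$ for all unit vectors $a=(a',a_n)$. Indeed, if $|a'|$ is below a threshold that depends only on the support, then $|\ip a{\widehat X}|\ge1/2$. Otherwise $\ip a{\widehat X}$ has a density that is bounded uniformly in $a$.

It follows that the continuous function $A\mapsto\Exp\ln|A\widehat X|$ on matrices of determinant $1$ is at least $\ln\|A\|_{\mathrm{op}}-C_\mu$. So it has a minimizer $A$. Let $V=A\widehat X/|A\widehat X|$. Differentiating along $e^{tM}A$ at $t=0$ gives $\Exp\ip V{MV}=0$ for every symmetric matrix $M$ of trace zero. Since $|V|=1$, this means
\begin{equation}
\label{eq:isotropy}
\Exp[VV^{\top}]=\mathrm{Id}/n .
\end{equation}
Define $y$ as the weighted mean
\[
y=\frac{\Exp\bigl[X/|A\widehat X|\bigr]}{\Exp\bigl[1/|A\widehat X|\bigr]} .
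\]
It lies in the convex hull of the support, and $\Exp[V]$ is a positive multiple of $A(y,1)$.

\sbpara{Reduction to a uniform deviation.}
Let $V_i$ correspond to $X_i$, and let $\mathcal E=\{w:\Exp|\ip wV|=1\}$. For $w\in\mathcal E$, equation~\eqref{eq:isotropy} gives $|w|^2/n=\Exp[\ip wV^2]\le|w|$, so $|w|\le n$.

Suppose that $y\notin\conv\{X_1,\ldots,X_\ell\}$. Then $\Exp[V]$ is outside the cone generated by the $V_i$. By Farkas' lemma, some $w\in\mathcal E$ has $\Exp\ip wV>0$ and $\ip w{V_i}\le0$ for all $i$. For this $w$ we have $\Exp[\ip wV_+]\ge1/2$, while the empirical average of $\ip w{V_i}_+$ is zero. Hence $Z\ge1/2$.

\sbpara{The deviation bound.}
Let $\Exp_V$ denote expectation over $V$ alone. By~\eqref{eq:isotropy}, every $w\in\mathcal E$ satisfies
\[
|\ip wS|\le\Exp_V\bigl[\,|\ip wV|\cdot n|\ip VS|\,\bigr].
\]
The weight $|\ip wV|$ has mean $1$ and is at most $n$. Jensen's inequality therefore gives
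\[
\exp\bigl(4s|\ip wS|\bigr)\le n\,\Exp_V\bigl[\exp\bigl(4sn|\ip VS|\bigr)\bigr],
\]
and the right side does not depend on $w$.

Take $s=\ell/(32n)$. For $|z|\le1$, we have $\cosh(z/8)\le1+z^2(\cosh\frac18-1)\le1+0.0079z^2$. So, for every fixed unit vector $v$,
\[
\Exp\bigl[\exp\bigl(4sn|\ip vS|\bigr)\bigr]
\le2\bigl(\Exp\cosh(\ip v{V_1}/8)\bigr)^\ell
\le2e^{0.0079\,\ell/n}.
\]
By~\eqref{eq:contraction} and Markov's inequality,
\[
\Pr(Z\ge1/2)\le2n\exp\Bigl(-\Bigl(\frac1{64}-0.0079\Bigr)\frac\ell n\Bigr)\le2n\,e^{-\ell/(130n)}.
\]

\sbpara{General distributions.}
Let $\mu_j$ be the law of $X+\xi/j$, where $\xi$ is independent and uniform on the unit ball. It has a bounded density, so the argument above gives a point $y_j$. Along a subsequence, $y_j$ converges to a point $y$ in the convex hull of the support of $\mu$. If $y\notin\conv\{X_i\}_{i\le\ell}$, then $y_j\notin\conv\{X_i+\xi_i/j\}_{i\le\ell}$ for all large $j$ in the subsequence. Fatou's lemma transfers the bound to $y$.
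\end{proof}

\section{Omitted proof from Section~\ref{sec:tukey}}

\begin{proof}[Proof of Lemma~\ref{lem:tukeycost}]
Let $y$ be a Tukey median.

\sbpara{Symmetric populations and the line.}
In both cases $\depth(y)=1/2$, so $\Exp[\sign\ip a{U-y}]=0$ for every unit vector $a$. Multiply by $a$ and average over the unit sphere. By rotational symmetry, the result is a positive multiple of $\Exp[(U-y)/|U-y|]$, which is $-\nabla\SC(y)$. So the gradient vanishes, and $y$ minimizes the convex function $\SC$.

\sbpara{The upper bound for $d\ge2$.}
We may assume $y\ne o$, and we scale so that $|y-o|=1$. For $u\ne y$, let $\varphi(u)\in[0,\pi]$ be the angle between $u-y$ and $o-y$. Choose $a$ uniformly from the hemisphere $\{|a|=1:\ip a{o-y}\le0\}$. Then $\ip a{u-y}\ge0$ with probability $\varphi(u)/\pi$. Since $\depth(y)\ge1/(d+1)$, averaging over $a$ gives
\[
\Exp[\varphi(U)]/\pi\ge1/(d+1).
\]
We claim that every $u\ne y$ satisfies
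\begin{equation}
\label{eq:pointwise}
d\,|u-o|-|u-y|+1\ge(d+1)\,\varphi(u)/\pi .
\end{equation}
Taking expectations in~\eqref{eq:pointwise} then gives $d\cdot\OPT-\SC(y)+1\ge1$, as required.

To prove the claim, write $t=|u-y|$ and $\varphi=\varphi(u)$. If $\cos\varphi\le-1/d$, then $|u-o|\ge1-t\cos\varphi\ge1+t/d$, and the left side of~\eqref{eq:pointwise} is at least $d+1$.

Otherwise, apply the Cauchy--Schwarz inequality to $(1,\sqrt{d^2-1})$ and $(t-\cos\varphi,\sin\varphi)$, whose lengths are $d$ and $|u-o|$. It shows that the left side of~\eqref{eq:pointwise} is at least
\[
1-\cos\varphi+\sqrt{d^2-1}\,\sin\varphi .
\]
If $\varphi\le\pi/2$, this is at least $2\sqrt{d^2-1}\,\varphi/\pi\ge(d+1)\varphi/\pi$. If $-1/d<\cos\varphi<0$, it is at least $1+(d^2-1)/d\ge d\ge\frac23(d+1)$, while $\varphi\le2\pi/3$. This proves~\eqref{eq:pointwise}.

\sbpara{Tightness.}
Take affinely independent points $v_0,\ldots,v_d$ with $|v_0|=R$ and $|v_j|\le1$ for $j\ge1$. Fix $0<p<1/(d+1)$. Spread mass $p$ uniformly on the ball of radius $r$ around each $v_j$ with $j\ge1$, and mass $1-dp$ on the ball of radius $r$ around $v_0$.

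Let $b_j$ be the barycentric coordinate of $v_j$, and let $L$ be a common Lipschitz constant of these affine functions. If $b_j(y)>Lr$ for some $j\ge1$, then the halfspace $\{z:b_j(z)\ge b_j(y)\}$ meets no ball other than the $j$th. This would give $\depth(y)\le p<1/(d+1)$. Hence every Tukey median has $b_j(y)\le Lr$ for all $j\ge1$. It also has $b_j(y)\ge-Lr$, because it lies in $\Omega$.

So all Tukey medians converge to $v_0$ as $r\to0$. Comparing with the origin, their distortion in this limit is at least
\[
\frac{dp\,(R-1)}{dp+(1-dp)R}.
\]
This tends to $d$ as $R\to\infty$ and $p\to1/(d+1)$.
\end{proof}

\end{document}
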